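# Limits of the theory of p-regularized subproblems for p ≠ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-regularized subproblem minimizes a quadratic function plus $(\sigma/p)\|x\|^p$ over $\mathbb R^n$, where $p>2$. Like the trust region subproblem, it has at most one local non-global minimizer, and the regularizer has been proposed as a general substitute for the trust region. We show that this parallel breaks down once a second centre is present. Over a Euclidean ball, the subproblem with $p=4$ has at most four strict local minimizers. For every other $p$, every ball not centred at the origin and every $n\ge3$, it can have exactly $n-1$ global minimizers, all of different norms. We then classify the finite sums of p-regularizers with distinct centres. There are at most two strict local minimizers if there is one centre, if $p=4$, or if $p=3$ and there are two centres of equal weight. In every other case there can be $n-d-1$ of them, where $d\le n-3$ is the dimension of the affine hull of the centres. For fixed rational $p$ and a fixed number of centres, linear growth in $n$ is the largest possible. When the number of centres is part of the input, minimization is strongly NP-hard for every rational $p>2$ except $p=4$.

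**Keywords:** weighted regularization; trust-region subproblem; CDT problem; local non-global minimizer; NP-hardness

**AMS Subject Classification:** 90C26; 90C46; 90C60

## 1. Introduction

Newton-type methods compute a step from a quadratic model
$$q(x)=\tfrac12x^{T}Hx+c^{T}x,\qquad x\in\mathbb R^n,$$
whose symmetric Hessian $H$ may be indefinite. The length of the step is usually controlled in one of two ways. The trust region subproblem (TRS) minimizes $q$ over a ball. The p-regularized subproblem is
$$(p\text{-RS})\qquad \min_{x\in\mathbb R^n}\ q(x)+\frac{\sigma}{p}\|x\|^p,\qquad p>2,\ \sigma>0,$$
with cubic regularization [13] as its best known case.

Martínez [9] proved that (TRS) has at most one local non-global minimizer. Hsia, Sheu and Yuan [6] proved the same for (p-RS) with any $p>2$, and showed that all its global minimizers have the same norm. They concluded that the regularizer and the trust region are interchangeable in nearly every application. In particular, they proposed replacing the Celis–Dennis–Tapia (CDT) problem [4] by (p-RS) with one ellipsoidal constraint.

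We test this principle on the simplest problems with more than one centre. The first is the proposed model when the ellipsoid is a ball:
$$(p\text{-RB})\qquad \min\ q(x)+\frac{\sigma}{p}\|x\|^p\quad\text{s.t.}\quad \|x-a\|\le\Delta .$$
The second arises when each of $k$ balls is exchanged for a regularizer:
$$(p\text{-MR}_k)\qquad \min_{x\in\mathbb R^n}\ \Big\{g(x)=q(x)+\sum_{j=1}^k\frac{\sigma_j}{p}\|x-a_j\|^p\Big\}.$$
Here $\Delta>0$, all $\sigma_j>0$, and the centres $a_j$ are distinct. Sums of this kind also occur in incremental higher-order methods, which keep models built at different iterates [8].

In the literature, a quadratic can be minimized over a fixed number of balls in polynomial time [3]. With one general quadratic constraint and jointly positive definite Hessians, there are at most two local non-global minimizers [1]. The complexity of constrained cubic regularization is studied in [16]. The closest earlier lower bound known to us is due to Song, Xia and Liu [14]. They obtain any finite number of local non-global minimizers by joining (TRS) with a suitably designed convex problem. In our lower bounds on the number of minimizers, the exponent, weights, centres and radius are prescribed, and only $q$ is chosen.

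Our main results are the following. Throughout, $p>2$ and $n\ge2$.

**Theorem 1.1** *If $p=4$ or $a=0$, then (p-RB) has at most four strict local minimizers. If $p\ne4$, $a\ne0$ and $n\ge3$, then for all $\sigma,\Delta>0$ there is a $q$ for which (p-RB) has exactly $n-1$ global minimizers. Their norms are pairwise distinct.*

For comparison, a quadratic has at most seven strict local minimizers on the intersection of two balls. There is at most one in the interior and, by [9], at most two on each sphere and two on the intersection of the spheres. Thus exchanging one of the balls for a regularizer with $p\neq4$ makes the number of minimizers unbounded in $n$.

**Theorem 1.2** *Problem $(p\text{-MR}_k)$ has at most two strict local minimizers in each of the cases*
$$\text{(a) } k=1;\qquad \text{(b) } p=4;\qquad \text{(c) } p=3,\ k=2,\ \sigma_1=\sigma_2 .$$
*In every other case, let $d$ be the dimension of the affine hull of the centres and suppose $n\ge d+3$. Then there is a $q$ for which $g$ has at least $n-d-1$ nondegenerate local minimizers.*

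Case (a) comes from [6]. Case (b) reduces to (a) through the structure that also makes squared-range source localization tractable [2]. Case (c) needs a separate argument, and it is unstable: an arbitrarily small change of $p$ or of one weight allows $n-2$ local minimizers.

**Theorem 1.3** *Let $k$ be part of the input. For each fixed rational $p\ne4$, problem $(p\text{-MR}_k)$ is strongly NP-hard. For $p=4$ it reduces in polynomial time to one instance of (p-RS).*

The hardness result in [6] uses a growing number of linear constraints. Theorem 1.3 concerns an unconstrained problem.

**Theorem 1.4** *Let $p=2+2\mu/\nu$ with positive integers $\mu,\nu$, and put $D=\max\{2\mu,\nu\}$. Then $(p\text{-MR}_k)$ has at most $(nk+1)D^k$ strict local minimizers, and (p-RB) has at most $(2n+1)D^2+2$.*

So for fixed rational $p$ and fixed $k$, the lower bounds have the optimal order in $n$. For cubic regularization over an off-centre ball with $n\ge3$, the maximum number of strict local minimizers lies between $n-1$ and $8n+6$.

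Section 2 gives the basic construction and applies it to (p-RB). Section 3 proves the classification. Section 4 treats hardness and the upper bounds.

**Notation.** The norm is Euclidean and $e_i$ is the $i$-th unit vector. We write $A\succ0$ if $A$ is positive definite, and $\lambda_i(A)$ for its $i$-th smallest eigenvalue. An unconstrained local minimizer is *nondegenerate* if the Hessian there is positive definite. Constant terms in $q$ are ignored.

## 2. Construction of many global minimizers

We begin with an explicit polynomial of degree six.

**Lemma 2.1** *For $m\ge1$ and $1\le i,j\le m$, let*
$$b_i=\frac{2i}{3},\qquad G_{ij}=\frac{2ij}{3(i+j)},\qquad K_{ij}=\frac{2i^2j^2}{i+j}.\tag{1}$$
*Then $G\succ0$ and $K\succ0$. The polynomial*
$$P(y)=y^TKy-(2b^Ty-y^TGy)^3$$
*is nonnegative on $\mathbb R^m$ and vanishes exactly at $0,e_1,\dots,e_m$. Its Hessian is positive definite at these points.*

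*Proof* Associate with $y$ the function $f(t)=\sum_j jy_j\exp(-jt)$. Put $\alpha=f(0)$ and $A=\int_0^\infty f^2$. Then
$$b^Ty=\tfrac23\alpha,\qquad y^TGy=\tfrac23A,\qquad y^TKy=2\int_0^\infty f'^2 ,$$
so $G\succ0$ and $K\succ0$. Let $\tau=(32\alpha-10A)/27$. Expansion gives
$$\tau\alpha^2-\tau^2A+\tfrac4{27}(A-2\alpha)^3=\tfrac{2}{729}A(\alpha-2A)^2 .$$
Since $2\int_0^\infty ff'=-\alpha^2$, we obtain
$$\tfrac12P(y)=\int_0^\infty (f'+\tau f)^2+\tfrac{2}{729}A(\alpha-2A)^2.\tag{2}$$
Hence $P\ge0$.

Suppose $P(y)=0$ and $y\ne0$. Then $f'=-\tau f$, so $y=y_ie_i$ for some $i$, and $\alpha=2A$ forces $y_i=1$. Conversely, at $y=e_i$ we have $\alpha=2A=\tau=i$, so $P(e_i)=0$.

The Hessian at $0$ is $2K$. Suppose $h^T\nabla^2P(e_i)h=0$. By (2), the derivatives of $f'+\tau f$ and of $\alpha-2A$ in the direction $h$ both vanish. The first derivative is $\sum_j j(i-j)h_j\exp(-jt)$ plus a multiple of $\exp(-it)$, so $h_j=0$ for $j\ne i$. The second then equals $-ih_i$. Thus $h=0$. ∎

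The next lemma transfers these minimizers to any function of $\|z\|^2$ with a suitable inflection point.

**Lemma 2.2** *Let $J\subset[0,\infty)$ be a compact interval with an interior point $s_0$. Let $\varphi$ be continuous on $J$, of class $C^3$ near $s_0$, and nonnegative to the right of $s_0$. Assume*
$$\varphi(s_0)=\varphi'(s_0)=\varphi''(s_0)=0,\qquad \varphi'''(s_0)>0 .$$
*For every $N\ge2$ there is a quadratic function $Q\ge0$ on $\mathbb R^N$ such that*
$$F(z)=Q(z)+\varphi(\|z\|^2)$$
*is nonnegative on $\{z:\|z\|^2\in J\}$ and has exactly $N$ zeros there. The zeros are nondegenerate minimizers, and their squared norms are distinct interior points of $J$.*

*Proof* After scaling $\varphi$, assume $\varphi'''(s_0)=6$. Put $m=N-1$ and
$$V_\varepsilon(t)=-\varepsilon^{-3}\varphi(s_0-\varepsilon t).$$
As $\varepsilon\downarrow0$, $V_\varepsilon\to t^3$ in $C^2$ on compact sets. For small $\varepsilon$, the numbers $\ell_i=V_\varepsilon'(i)$, $1\le i\le m$, are therefore positive and distinct. Replace the data (1) by
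$$b_i=i-\frac{V_\varepsilon(i)}{\ell_i},\qquad G_{ii}=2b_i-i,\qquad G_{ij}=\frac{\ell_ib_j-\ell_jb_i}{\ell_i-\ell_j}\ \ (i\ne j),\qquad K_{ij}=\ell_i(b_j-G_{ij}).\tag{3}$$
The matrix $K$ is symmetric, because $K_{ij}=\ell_i\ell_j(b_i-b_j)/(\ell_i-\ell_j)$ for $i\ne j$. The data (3) converge to (1) as $\varepsilon\downarrow0$. In particular, $G\succ0$ and $K\succ0$ for small $\varepsilon$.

Define
$$T(y)=2b^Ty-y^TGy,\qquad P_\varepsilon(y)=y^TKy-V_\varepsilon(T(y)).$$
By (3), we have $T(e_i)=i$, $K_{ii}=V_\varepsilon(i)$ and $Ke_i=\ell_i(b-Ge_i)$. So $P_\varepsilon$ and its gradient vanish at each $e_i$. They also vanish at $0$.

For small $\varepsilon$, the set $\{T\ge0\}$ lies in the interior of a fixed ball $\mathcal B$. Outside $\mathcal B$, the sign assumption on $\varphi$ gives $P_\varepsilon\ge y^TKy>0$ wherever $P_\varepsilon$ is defined. On $\mathcal B$ we have $P_\varepsilon\to P$ in $C^2$. By Lemma 2.1, for small $\varepsilon$ the function $P_\varepsilon$ is strongly convex on fixed small balls about $0,e_1,\dots,e_m$ and positive on the rest of $\mathcal B$. Fix such an $\varepsilon$, small enough also that $\varepsilon b^TG^{-1}b<s_0$. Then $P_\varepsilon\ge0$, and its only zeros are these $N$ nondegenerate minimizers.

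Use $(y,\omega)\in\mathbb R^m\times\mathbb R$ as affine coordinates on $\mathbb R^N$, through
$$z=\big(\sqrt\varepsilon\,(G^{1/2}y-G^{-1/2}b),\ \omega\big),$$
and put $\omega_0=(s_0-\varepsilon b^TG^{-1}b)^{1/2}$. Define
$$Q=\varepsilon^3y^TKy-2\omega_0(\omega-\omega_0)\sum_{i=1}^m\varphi'(s_0-\varepsilon i)\,y_i+M(\omega-\omega_0)^2 .$$
On the hyperplane $\omega=\omega_0$ we have $\|z\|^2=s_0-\varepsilon T(y)$ and $F=\varepsilon^3P_\varepsilon$. The $N$ zeros on this hyperplane have squared norms $s_0-\varepsilon i$, $0\le i\le m$. The middle term of $Q$ makes $\partial F/\partial\omega$ vanish at each of them.

Choose $M$ so large that $Q$ is a positive definite form in $(y,\omega-\omega_0)$ and $\nabla^2F\succ0$ at the $N$ zeros. Each zero then has an open neighbourhood in which $F$ is otherwise positive, and this persists when $M$ increases. The complement of these neighbourhoods in $\{\|z\|^2\in J\}$ is compact, and $F>0$ on its intersection with the hyperplane. A further increase of $M$ makes $F$ positive on the whole complement. ∎

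**Remark 1** Identity (2) refines the usual completion of squares behind the classical inequality $f(0)^4\le4\int f^2\int f'^2$. The divided differences in (3) are of the type used in Löwner's interpolation theory [7].

We can now prove the second part of Theorem 1.1.

**Theorem 2.3** *Let $p\ne4$, $a\ne0$ and $n\ge3$. There is a $q$ for which (p-RB) has exactly $n-1$ global minimizers, with pairwise distinct norms. Each satisfies the second-order sufficient condition with a positive multiplier.*

*Proof* Write $x=a+(u,z)$ in orthonormal coordinates, with the $u$-axis parallel to $a$ and $z\in\mathbb R^{n-1}$. On the sphere $u^2+\|z\|^2=\Delta^2$, the regularizer equals
$$h(u)=\frac\sigma p\big(\|a\|^2+\Delta^2\pm2\|a\|u\big)^{p/2}.$$
Since $p\ne4$, we can orient the axis so that $h'''>0$ on $(-\Delta,\Delta)$. Let $h_2$ be the quadratic Taylor polynomial of $h$ at $u_0=-\Delta/2$. Then $h-h_2>0$ on $(u_0,\Delta]$. The function
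$$\varphi(s)=(h-h_2)\big(-\sqrt{\Delta^2-s}\,\big)$$
satisfies the assumptions of Lemma 2.2 with $J=[0,\Delta^2]$ and $s_0=3\Delta^2/4$. Take $Q$ and $F$ from that lemma with $N=n-1$, and set
$$q(x)=Q(z)-h_2(u)+M\big(\Delta^2-\|x-a\|^2\big).$$

On the sphere, the objective is $Q(z)+(h-h_2)(u)$. It is positive where $u\ge0$ and equals $F(z)$ where $u\le0$. It therefore has exactly $n-1$ minimizers on the sphere, each with a positive definite Hessian in the chart $z$. They have distinct values of $\|z\|$, hence of $u$, and hence of $\|x\|$.

For large $M$, the objective is strictly concave on the ball and its outward normal derivative is negative on the sphere. This excludes interior minimizers and makes the multipliers positive. ∎

**Remark 2** Adding a small nonzero multiple of $a^Tx$ to $q$ preserves $n-1$ local minimizers and separates their values. So (p-RB) can also have $n-2$ local non-global minimizers.

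## 3. Characterization of the sums of regularizers

For upper bounds it is convenient to count objects that are stable under perturbation. Call a closed ball $U$ a *well* of a continuous function $g$ if $\min_Ug<\min_{\partial U}g$. Any $N$ strict local minimizers lie in $N$ disjoint wells.

**Lemma 3.1**

*(i) Suppose the objective of $(p\text{-MR}_k)$ has $N$ disjoint wells, and let $Z\subset\mathbb R^n$ be a fixed null set. After an arbitrarily small change of $c$, it has $N$ nondegenerate local minimizers outside $Z$.*

*(ii) Suppose the restriction of a continuous function $g_0$ to the sphere $\|x-a\|=\Delta$ has $N$ strict local minimizers. Let*
$$\pi(x)=\|x-a\|^p-\tfrac p2\Delta^{p-2}\|x-a\|^2+\big(\tfrac p2-1\big)\Delta^p.\tag{4}$$
*Then $g_0+M\pi$ has $N$ disjoint wells for all large $M$.*

*Proof* (i) The wells persist under small changes of $c$, and each contains a local minimizer. The map $\nabla g-c$ is $C^1$ and independent of $c$. Its critical values form a null set by Sard's theorem, and the image of $Z$ is null as well. Choose $-c$ outside both sets.

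(ii) By strict convexity of $t^{p/2}$, we have $\pi\ge0$, with equality exactly on the sphere. Take disjoint small balls $U_i$ about the minimizers $x_i$. On the part of $\partial U_i$ where $\pi=0$, we have $g_0>g_0(x_i)$. By compactness, $g_0+M\pi>g_0(x_i)$ on all of $\partial U_i$ for large $M$. ∎

**Theorem 3.2** *In cases (a), (b) and (c) of Theorem 1.2, $g$ has at most two disjoint wells.*

*Proof* (a) Translate the centre to $0$. We use the following facts from [6, Theorems 1.1 and 1.4]. All global minimizers of (p-RS) have the same norm and satisfy $(H+\sigma\|x\|^{p-2}I)x=-c$, and there is at most one local non-global minimizer.

Let $Z$ be the null set on which $H+\sigma\|x\|^{p-2}I$ is singular. For every $c$, at most one global minimizer lies outside $Z$. Hence at most two local minimizers lie outside $Z$, and Lemma 3.1(i) applies.

(b) Put $\sigma=\sum\sigma_j$ and $\bar a=\sum\sigma_ja_j/\sigma$. The terms of degree above two in $\|x-a_j\|^4$ are $\|x\|^4-4\|x\|^2a_j^Tx$. Therefore
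$$\sum_j\sigma_j\|x-a_j\|^4=\sigma\|x-\bar a\|^4+\text{a quadratic function},\tag{5}$$
and (a) applies.

(c) After translating and scaling $x$, and scaling $g$, the centres are $\pm a$ with $\|a\|=1$, and $\sigma_1=\sigma_2=1/2$. Put
$$r_1=\|x+a\|,\quad r_2=\|x-a\|,\quad \xi=\frac{r_1+r_2}{2}\ge1,\quad \eta=\frac{r_1-r_2}{2}\in[-1,1].$$
Then $\xi\eta=a^Tx$, $\xi^2+\eta^2=\|x\|^2+1$ and $g=q+\xi^3/3+\xi\eta^2$. For $\tau\ge1$ define
$$H(\tau)=H+\tau I+\frac{aa^T}{\tau},\qquad \Gamma(x,\tau)=\frac12x^TH(\tau)x+c^Tx+\frac\tau2-\frac{\tau^3}{6}.$$
Direct calculation gives
$$\Gamma_\tau(x,\tau)=-\frac{(\tau^2-\xi^2)(\tau^2-\eta^2)}{2\tau^2},\qquad g(x)=\Gamma(x,\xi(x))=\max_{\tau\ge1}\Gamma(x,\tau).\tag{6}$$
Where $\xi>1$ we have $\Gamma_{\tau\tau}(x,\xi)<0$. Writing $v=\nabla_x\Gamma_\tau$, we obtain there
$$\nabla g=H(\xi)x+c,\qquad \nabla^2g=H(\xi)-\frac{vv^T}{\Gamma_{\tau\tau}}.\tag{7}$$

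We first show that any two critical points $x,x'$ of $g$ satisfy
$$\xi(x')>\xi(x)\ \Longrightarrow\ g(x')<g(x).\tag{8}$$
For a differentiable function $f$, consider
$$f(x')-f(x)-\tfrac12\big(\nabla f(x)+\nabla f(x')\big)^T(x'-x).$$
This vanishes for $f=q$. For $f=r_j^3/3$, the law of cosines shows that it equals $\delta_j(\delta_j^2-3\|x'-x\|^2)/12$, where $\delta_j=r_j(x')-r_j(x)$. Since $\nabla g$ vanishes at both points,
$$g(x')-g(x)=\tfrac1{24}(\delta_1+\delta_2)\big(\delta_1^2-\delta_1\delta_2+\delta_2^2-3\|x'-x\|^2\big).$$
As $|\delta_j|\le\|x'-x\|$, the last factor is negative whenever $\delta_1+\delta_2\ne0$. This proves (8).

Let $Z$ be the set where $\xi=1$ or $H(\xi)$ is singular. It consists of a segment and finitely many ellipsoidal surfaces, so it is null. By Lemma 3.1(i), it suffices to count nondegenerate local minimizers $x\notin Z$. By (7), $H(\xi(x))$ has at most one negative eigenvalue.

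If it has none, then $x$ is the unique minimizer of $\Gamma(\cdot,\xi(x))$. By (6), it is then the unique global minimizer of $g$.

Otherwise $\xi(x)$ belongs to
$$\mathcal I=\{\tau>1:\ \lambda_1(H(\tau))<0<\lambda_2(H(\tau))\}.$$
This set is an interval, since $H'(\tau)=I-aa^T/\tau^2\succ0$ for $\tau>1$. On $\mathcal I$ put $x(\tau)=-H(\tau)^{-1}c$ and $\psi(\tau)=\Gamma(x(\tau),\tau)$. Then
$$\psi'=\Gamma_\tau,\qquad \psi''=\Gamma_{\tau\tau}-v^TH(\tau)^{-1}v .$$
By (6) and (7), the zeros of $\psi'$ correspond exactly to the critical points of $g$ with $\xi\in\mathcal I$. At such a point $\psi=g$ and
$$\det\nabla^2g=\det H(\tau)\,\psi''(\tau)/\Gamma_{\tau\tau}.$$
A nondegenerate local minimizer therefore has $\psi''>0$.

If there were two, with parameters $\tau_1<\tau_2$, then $\psi$ would have a critical point $\tau\in(\tau_1,\tau_2)$ with $\psi(\tau)>\psi(\tau_1)$. This contradicts (8). ∎

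**Remark 3** The ordering of critical values by a multiplier, as in (8), goes back to Forsythe and Golub [5] for the sphere. See [15] for related results on (TRS) and (p-RS). Here it rests on the factorization of $\delta_1^3+\delta_2^3$, which uses both $p=3$ and $\sigma_1=\sigma_2$.

The first part of Theorem 1.1 follows. If $p=4$ or $a=0$, the objective of (p-RB) agrees with a quadratic on the boundary sphere. By Lemma 3.1(ii) and case (a), at most two strict local minimizers lie on the sphere. By case (a) again, at most two lie inside.

To prove that the list (a)–(c) is complete, we study a third moment. Let $k\ge2$, and identify the affine hull of the centres with $\mathbb R^d$. Fix $\hat e\in\mathbb R^d$ such that the numbers $X_j=\hat e^Ta_j$ are distinct, and put $\beta=p/2-1>0$. For a positive vector $S\in\mathbb R^k$ define
$$\bar X(S)=\frac{\sum_j\sigma_jS_j^{\beta-1}X_j}{\sum_j\sigma_jS_j^{\beta-1}},\qquad \Theta(S)=\sum_j\sigma_jS_j^{\beta-2}\big(\bar X(S)-X_j\big)^3.\tag{9}$$

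**Lemma 3.3** *Let $k\ge2$ and $p\ne4$. Suppose $\Theta(S)=0$ whenever $S_j=\|u-a_j\|^2+\theta$ with $u\in\mathbb R^d$ and $\theta>0$. Then $p=3$, $k=2$ and $\sigma_1=\sigma_2$.*

*Proof* Write $S_j=\|a_j\|^2+b^Ta_j+b_0$. As a function of $(b,b_0)$, $\Theta$ is analytic on the convex open set where all $S_j>0$. It vanishes on an open subset, and so vanishes identically. Take $(b,b_0)=t(\hat e,\delta)$ and let $t\to\infty$. Since $\Theta$ is homogeneous in $S$,
$$\Theta(X_1+\delta,\dots,X_k+\delta)=0\qquad\text{for all }\delta>-\min_jX_j.\tag{10}$$
This statement is unchanged by a common shift of the $X_j$, so assume $\min_jX_j=0$. Put $E_r(\delta)=\sum_j\sigma_j(X_j+\delta)^r$. Then $\bar X+\delta=E_\beta/E_{\beta-1}$. Expanding the cube in (9) turns (10) into
$$E_{\beta+1}E_{\beta-1}^3=E_\beta^3E_{\beta-2},\qquad\delta>0.\tag{11}$$
Both $E_\beta$ and $E_{\beta+1}$ have positive limits at $0$. Since $\beta\ne1$, three cases remain.

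*Case 1: $\beta>1$ is not an integer.* Put $r=\lfloor\beta\rfloor-1$. The functions $E_{\beta+1}$, $E_\beta$ and $E_{\beta-1}$ are $C^r$ on $[0,\infty)$. By (11), so is $E_{\beta-2}$. But $E_{\beta-2}$ is a smooth function plus a positive multiple of $\delta^{\beta-2}$, whose $r$-th derivative is unbounded at $0$. This is a contradiction.

*Case 2: $\beta\ge2$ is an integer.* Now (11) is a polynomial identity, and $E_r'=rE_{r-1}$. At a complex root of $E_\beta$ of multiplicity $i$, the right side has order at least $3i$, while $E_{\beta-1}^3$ has order $3i-3$. Thus every root of $E_{\beta+1}'$ is a root of $E_{\beta+1}$.

If $E_{\beta+1}$ has $l$ distinct roots, they account for $\beta+1-l$ roots of its derivative, counted with multiplicity. So $l=1$. Comparing the three leading coefficients of $E_{\beta+1}$ then shows that the $X_j$ have weighted variance zero, a contradiction.

*Case 3: $\beta<1$.* Comparing orders in (11) as $\delta\downarrow0$ gives $3(\beta-1)=\beta-2$. Hence $\beta=1/2$ and $p=3$.

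Let $X$ take the value $X_j$ with probability proportional to $\sigma_j$, and shift it to have mean zero. By (10) and homogeneity, $\Theta$ vanishes at $S_j=1+\varepsilon X_j$ for all small $\varepsilon>0$. There $\bar X=(\beta-1)\varepsilon\,\mathbb EX^2+O(\varepsilon^2)$. The first-order term in $\varepsilon$ gives
$$0=(2-\beta)\,\mathbb EX^4+3(\beta-1)(\mathbb EX^2)^2=\tfrac32\operatorname{Var}(X^2).$$
So $X^2$ is constant. Since the $X_j$ are distinct and have mean zero, $k=2$ and $\sigma_1=\sigma_2$. ∎

The following theorem completes the proof of Theorem 1.2.

**Theorem 3.4** *Suppose none of (a), (b), (c) holds and $n\ge d+3$. Then $g$ has at least $n-d-1$ nondegenerate local minimizers for some $q$.*

*Proof* Write $x=(v,z)\in\mathbb R^{d+1}\times\mathbb R^{n-d-1}$, with the centres in the first $d$ coordinates of $v$. With $s=\|z\|^2$ and $\rho_j(S)=(\sigma_j/p)S^{p/2}$, the regularizer is
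$$R(v,s)=\sum_j\rho_j\big(s+\|v-a_j\|^2\big).$$
We shall eliminate $v$ so as to create an inflection point in $s$.

By Lemma 3.3, choose $u$ and $\theta$ with $\Theta(S)\ne0$. Put $s_0=\theta/2$ and $v_0=(u,\sqrt{\theta/2})$, so that $s_0+\|v_0-a_j\|^2=S_j$. Let $t=\pm1$. Since the last coordinate of $v_0$ is nonzero, there is a vector $w=(t\hat e,w_{d+1})$ such that
$$\dot S_j:=1+2(v_0-a_j)^Tw=2t\big(\bar X(S)-X_j\big)\qquad\text{for all }j.$$
Since $\beta\ne1$, (9) shows that for one of the two signs $t$,
$$\sum_j\rho_j''(S_j)\dot S_j=0,\qquad \sum_j\rho_j'''(S_j)\dot S_j^3>0.\tag{12}$$

The first relation says that $-w^TR_{vs}=R_{ss}>0$ at $(v_0,s_0)$. Hence some positive definite matrix maps $w$ to $-R_{vs}$. We can therefore choose a quadratic $q_1(v)$ such that $W=q_1+R$ satisfies
$$W_v=0,\qquad W_{vv}\succ0,\qquad \nabla^2W\begin{pmatrix}w\\1\end{pmatrix}=0\qquad\text{at }(v_0,s_0).\tag{13}$$

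By the implicit function theorem, $W(\cdot,s)$ has a smooth branch $v(s)$ of nondegenerate local minimizers, with $v(s_0)=v_0$ and $v'(s_0)=w$. Put $\phi(s)=W(v(s),s)$. By (13), $\phi''(s_0)=0$, and $\phi'''(s_0)$ is the third derivative of $W$ in the direction $(w,1)$. By (12),
$$\phi'''(s_0)=\sum_j\rho_j'''(S_j)\dot S_j^3+6\|w\|^2\sum_j\rho_j''(S_j)\dot S_j>0 .$$

Apply Lemma 2.2 with $N=n-d-1$ to $\varphi(s)=\phi(s)-\phi(s_0)-\phi'(s_0)(s-s_0)$ on a small interval about $s_0$. Set
$$q(v,z)=q_1(v)-\phi'(s_0)\|z\|^2+Q(z).$$
Local minimization of $g$ over $v$ leaves $F(z)$ plus a constant. For each zero $z_i$ of $F$, the point $(v(\|z_i\|^2),z_i)$ is thus critical for $g$. Its Hessian has the block $W_{vv}\succ0$ with Schur complement $\nabla^2F(z_i)\succ0$, so it is positive definite. ∎

## 4. Complexity of the subproblem with several centres

By (5), the case $p=4$ reduces to a single instance of (p-RS), which is polynomially solvable [6, Theorem 4.4]. For other exponents, the third-order terms of distant regularizers can encode a graph.

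**Theorem 4.1** *Fix a rational $p\ne4$. It is strongly NP-hard to decide whether the optimal value of $(p\text{-MR}_k)$, with rational data and $k$ part of the input, is at most a given rational number.*

*Proof* Take a graph with $\ell$ vertices, a nonempty edge set $\mathcal E$ and clique number $\omega$. Following Nesterov [12], consider the cubic form
$$C(x)=\sum_{ij\in\mathcal E}y_iy_jw_{ij},\qquad x=(y,w)\in\mathbb R^{\ell}\times\mathbb R^{\mathcal E}.$$
The Motzkin–Straus theorem [11] states that $\max_{\|y\|=1}\sum_{ij\in\mathcal E}y_i^2y_j^2=\frac12(1-1/\omega)$. Also, $\|y\|^2\|w\|$ has maximum $2/\sqrt{27}$ on the unit sphere. With the Cauchy–Schwarz inequality, these give
$$\max_{\|x\|=1}C(x)=m_\omega:=\sqrt{\tfrac2{27}\big(1-\tfrac1\omega\big)} .$$

For each edge $ij$ with $i<j$, take the four rational unit vectors
$$\tfrac13(\epsilon_1e_i+2\epsilon_2e_j+2\epsilon_1\epsilon_2e_{ij}),\qquad\epsilon_1,\epsilon_2=\pm1.$$
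Let $\mathcal A$ be the set of all these vectors and $k_0=|\mathcal A|$. Then $\sum_{a\in\mathcal A}a=0$ and $\sum_{a\in\mathcal A}(a^Tx)^3=\frac{32}9C(x)$.

Put $\Psi(x)=\sum_{a\in\mathcal A}\|x-a\|^p$, and let $\Psi_2$ be its quadratic Taylor polynomial at $0$. Below, all implied constants depend only on $p$. The binomial expansion of $(1+\|x\|^2-2a^Tx)^{p/2}$ gives
$$(\Psi-\Psi_2)(x)=\kappa C(x)+O(k_0\|x\|^4)\quad\text{for }\|x\|\le\tfrac12,\qquad \kappa=-\frac{256}{9}\binom{p/2}{3}.\tag{14}$$
Here $\kappa\ne0$ because $p\ne4$. Since $\Psi$ is convex, we also have $\Psi-\Psi_2\ge-O(k_0)\|x\|^2$ everywhere.

Choose an integer $L$ with $k_0\ell^3\le L=O(k_0\ell^3)$ such that $L^p$ is an integer. Let $\pi$ be the function (4) for the unit sphere about $0$, and define
$$g(x)=L^3(\Psi-\Psi_2)(x/L)+L^2\pi(x).$$
Up to a constant, this is an instance of $(p\text{-MR}_{k_0+1})$ with centres $0$ and $La$, $a\in\mathcal A$. Its data are rational, with numerators and denominators bounded by a polynomial in $\ell$.

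Write $r=\|x\|$. The ratio $\pi/(r-1)^2$ extends to a positive continuous function of $r\ge0$ and tends to infinity with $r$. Hence $\pi\ge c_p(r-1)^2$ for some $c_p>0$.

For $r\ge2$ and large $\ell$, it follows that $g\ge(c_pL^2/4-O(k_0L))r^2>0$. For $r\le2$, (14) gives $g=\kappa C+L^2\pi+O(\ell^{-3})$. In this range $r^3\le1+7|r-1|$, so
$$\kappa C+L^2\pi\ge-|\kappa|m_\omega(1+7|r-1|)+c_pL^2(r-1)^2\ge-|\kappa|m_\omega-O(L^{-2}).$$
Since $C$ is odd, $\kappa C+L^2\pi$ attains the value $-|\kappa|m_\omega$ on the unit sphere. Therefore
$$\min g=-|\kappa|m_\omega+O(\ell^{-3}).$$

Consecutive values of $m_\omega$ differ by at least a constant multiple of $\ell^{-2}$. For large $\ell$, a rational threshold with denominator $O(\ell^3)$ thus decides whether $\omega$ is at least a given integer. ∎

Together with (5), this proves Theorem 1.3.

### 4.1 A fixed number of centres

We use the two-homogeneous Bézout theorem [10]. Suppose $k+1$ polynomials in $(\lambda,\theta)\in\mathbb C\times\mathbb C^k$ have degrees at most $\alpha_i$ in $\lambda$ and $\beta_i$ in $\theta$. Then the number of their nonsingular common zeros is at most the coefficient of $st^k$ in $\prod_i(\alpha_is+\beta_it)$.

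**Theorem 4.2** *With $\mu,\nu,D$ as in Theorem 1.4, $g$ has at most $(nk+1)D^k$ disjoint wells.*

*Proof* Put $\theta_j(x)=\|x-a_j\|^{2/\nu}$ and $\lambda(x)=\sum_j\sigma_j\theta_j(x)^\mu$. The function $\lambda$ is analytic and nonconstant on the complement of the centres, which is connected. Hence the centres and the points where $H+\lambda(x)I$ is singular form a null set $Z$. By Lemma 3.1(i), it suffices to count nondegenerate local minimizers outside $Z$.

At such a point, $\nabla g=0$ reads
$$x=x(\lambda,\theta):=(H+\lambda I)^{-1}\Big(\sum_j\sigma_j\theta_j^\mu a_j-c\Big).\tag{15}$$
Distinct minimizers therefore give distinct solutions of the polynomial system
$$\lambda=\sum_j\sigma_j\theta_j^\mu,\qquad \det(H+\lambda I)^2\big(\|x(\lambda,\theta)-a_j\|^2-\theta_j^\nu\big)=0,\quad j=1,\dots,k.\tag{16}$$

These solutions are nonsingular. Indeed, let $(\dot\lambda,\dot\theta)$ lie in the kernel of the Jacobian, and let $\dot x$ be the induced variation of (15). Since $\theta_j>0$, the linearization of (16) says that $\dot\theta$ and $\dot\lambda$ are the derivatives of $\theta(x)$ and $\lambda(x)$ along $\dot x$. Differentiating (15) then gives $\nabla^2g(x)\dot x=0$. So $\dot x=0$, and hence $\dot\theta=0$ and $\dot\lambda=0$.

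The first equation in (16) has degrees $(1,\mu)$, and the others have degrees at most $(2n,D)$. The Bézout bound is $D^k+2nk\mu D^{k-1}\le(nk+1)D^k$. ∎

For (p-RB) with $a\ne0$, Lemma 3.1(ii) turns the strict local minimizers on the sphere into disjoint wells of an instance of $(p\text{-MR}_2)$. There are at most $(2n+1)D^2$ of these, and at most two strict local minimizers in the interior. The case $a=0$ is covered by Theorem 1.1. This completes the proof of Theorem 1.4.

**Remark 4** Exponential dependence on $k$ is necessary if $2<p<4$ or $p>6$. On the sphere $\|x\|=\Delta$,
$$\sum_i\big(\|x-e_i\|^p+\|x+e_i\|^p\big)=\sum_i\chi(x_i^2),\qquad \chi(t)=\sum_{\pm}\big(1+\Delta^2\pm2\sqrt t\,\big)^{p/2}.$$
For these exponents $\binom{p/2}{4}>0$, so $\chi$ is strictly convex on $[0,\Delta^2]$ when $\Delta$ is small. The minimizers on the sphere are then the $2^n$ points with $x_i^2=\Delta^2/n$. Lemma 3.1 yields $2^n$ nondegenerate local minimizers with $k=2n+1$ centres.

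## 5. Conclusions

With one centre, the theory in [6] is uniform in $p>2$. With an off-centre ball, a bound on the number of strict local minimizers that is independent of the dimension holds only for $p=4$. With several regularizers, such a bound holds only for $p=4$ and for two cubic terms of equal weight. Among rational exponents, $p=4$ is also the only one for which arbitrary sums can be minimized in polynomial time, unless P = NP. These results favour the quartic term when a trust region is to be replaced in the presence of other centres.

We have not determined the exact constant in the linear growth, and our linear upper bounds are proved only for rational $p$.
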